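# Eigenvector Complexity of Distance Metric Learning: A Cube-Root Law for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The DML-eig algorithm of Ying and Li (2012) learns a Mahalanobis metric from one leading eigenvector per iteration. It reaches relative accuracy $\delta$ in $O(\rho^2\delta^{-2}\ln D)$ iterations, where $D$ counts the dissimilar pairs and $\rho$ is the width of the instance. We determine, up to a logarithm, how far deterministic methods can reduce this count when they access the data through leading eigenvectors and projections.

Tuning does not help. On a four-dimensional instance of constant width, with a scaled identity start and ties broken along coordinates, every sequence of step sizes and smoothing parameters needs $\Omega(\delta^{-2}\ln D)$ iterations. A different algorithm needs only $O(\rho\,\delta^{-1/3}\ln(D/\delta))$ leading eigenvectors. Conversely, for small $\delta$ and for $D$ and the dimension polynomially large in $\rho/\delta$, every deterministic method in this model needs $\Omega(\rho\,\delta^{-1/3})$ of them, even when they are exact.

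**Keywords:** metric learning, eigenvalue optimization, oracle complexity, lower bounds, Frank-Wolfe algorithm, subspace methods

## 1. Introduction

Learning a Mahalanobis distance usually leads to a semi-definite program, and full eigen-decompositions make such programs expensive. Ying and Li (2012) avoid them. Their model, DML-eig, maximizes the smallest squared distance among $D$ dissimilar pairs, subject to a budget on the similar pairs. They smooth the minimum and apply the Frank-Wolfe algorithm, so that an iteration requires a single leading eigenvector.

How many such eigenvectors are necessary? Let the *width* $\rho$ be the largest squared length of a whitened dissimilar-pair difference, divided by the optimal value. Theorem 7 of Ying and Li gives $O(\rho^2\delta^{-2}\ln D)$ eigenvectors for relative accuracy $\delta$. Multiplicative weights give $O(\rho\,\delta^{-2}\ln D)$ (Plotkin et al., 1995; Arora et al., 2012). For general covering problems the latter order is optimal among Dantzig-Wolfe methods when $D$ is large (Klein and Young, 2015). One might therefore expect $\delta^{-2}$ to be the answer. We show that the rank-one constraints of DML-eig lead to a different one.

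We prove three results.

- **The original iteration cannot be improved by tuning** (Theorem 1). It needs $\Omega(\delta^{-2}\ln D)$ steps on an instance in $\mathbb R^4$ of width at most six, when started at the scaled identity with coordinate tie-breaking. The step sizes and smoothing parameters may be chosen with full knowledge of the instance.
- **Every deterministic eigenvector method needs $\Omega(\rho\,\delta^{-1/3})$ exact leading eigenvectors** (Theorem 4). This assumes $\rho\ge2$, $\delta\le1/2000$, $D\ge\rho^4/\delta^2$, and sufficiently large dimension. If also $\ln D\le1/(42\sqrt\delta)$, the bound is $\Omega(\rho(\ln D/\delta)^{1/3})$.
- **A deterministic subspace method needs only $O(\rho\,\delta^{-1/3}\ln(D/\delta))$ leading eigenvectors** (Theorem 7). This bound counts eigenvectors and is not a running-time bound.

Section 2 describes the model. Sections 3 and 4 prove the lower bounds, and Section 5 gives the algorithm. Earlier work is discussed in Section 6, and Section 7 lists what remains open.

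## 2. Metric Learning Model and Oracle Formulation

Let $\mathcal P$ be the set of positive semi-definite $d\times d$ matrices of trace one, and let $\triangle$ be the probability simplex in $\mathbb R^D$, with $D\ge2$. We write $\|\cdot\|$ for the Euclidean norm. For a symmetric matrix $H$ and a subspace $V$, the compression of $H$ to $V$ is $H_V$. Auxiliary symbols are local to each section.

Let $X_{\mathcal S}\succ0$ be the sum of $(x_i-x_j)(x_i-x_j)^\top$ over the similar pairs. For a dissimilar pair $\tau=(i,j)$, put $z_\tau=X_{\mathcal S}^{-1/2}(x_i-x_j)$, and define
$$f(S)=\min_\tau z_\tau^\top Sz_\tau,\qquad A(u)=\sum_\tau u_\tau z_\tau z_\tau^\top .$$
By Theorem 1 of Ying and Li (2012), DML-eig is the problem
$$\lambda^*=\max_{S\in\mathcal P}f(S)=\min_{u\in\triangle}\lambda_{\max}(A(u)).\tag{1}$$
Every list of vectors $z_\tau$ arises in this way: choose similar pairs whose differences form an orthonormal basis.

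We scale the data so that $\|z_\tau\|\le1$. An instance has *width at most $\rho$* if $\lambda^*\ge1/\rho$. A matrix $S\in\mathcal P$ is *$\delta$-optimal* if $f(S)\ge(1-\delta)\lambda^*$.

An *eigenvector method* accesses the data through two kinds of calls.

- In an **eigenvector call**, it submits $u\in\triangle$. It receives an exact unit leading eigenvector $v$ of $A(u)$ and all the numbers $\langle z_\tau,v\rangle$. The oracle chooses $v$ when there is a choice.
- In a **projection call**, it submits any $x\in\mathbb R^d$ and receives all the numbers $\langle z_\tau,x\rangle$.

Since $d$ projection calls would reveal the data, we allow at most $d/2$ of them. We count only eigenvector calls. All other computation is free, and the output may be any matrix in $\mathcal P$.

The algorithm of Ying and Li, with the smoothing parameter allowed to vary, is
$$u_\tau\propto e^{-z_\tau^\top S_tz_\tau/\mu_t},\qquad S_{t+1}=(1-\alpha_t)S_t+\alpha_tv_tv_t^\top,\tag{2}$$
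where $v_t$ is a leading eigenvector of $A(u)$. From a rank-one start, it makes one projection call and then one eigenvector call per iteration.

## 3. Lower Bound for the Smoothed Frank-Wolfe Algorithm

The following theorem covers fixed schedules, line search and adaptive smoothing at once.

**Theorem 1** *Let $0<\delta\le1/32$, and let $D\ge200$ be divisible by four. There is an instance in $\mathbb R^4$, with $D$ dissimilar pairs and width at most six, having the following property. Run (2) from $S_1=I/4$ with an eigensolver that returns a coordinate vector on diagonal matrices. For all choices of $\alpha_t\in[0,1]$ and $\mu_t>0$, no iterate $S_t$ with $t\le\ln D/(5120\,\delta^2)$ is $\delta$-optimal.*

**Proof** Put $\eta=4\delta\le1/8$ and $J=D/4-2$. Consider the rows
$$a^+=(1,0,\tfrac34+\eta,\tfrac14+\eta),\qquad a^-=(0,1,\tfrac14+\eta,\tfrac34+\eta),$$
together with $J$ copies of
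$$a^0=(\tfrac12+2\eta,\tfrac12+2\eta,\tfrac12+\eta,\tfrac12+\eta).$$
Each row $a$ gives four vectors $(\pm\sqrt{a_1},\dots,\pm\sqrt{a_4})$, with signs taken from the rows of a $4\times4$ Hadamard matrix. Their outer products sum to $4\operatorname{diag}(a)$. All squared norms are at most three. We omit the normalizing factor $1/\sqrt3$, which affects neither relative errors nor the set of possible runs.

For $S=\operatorname{diag}(s_1,\dots,s_4)\in\mathcal P$, let
$$x=\tfrac12(s_1-s_2)+\tfrac14(s_3-s_4),\qquad h=s_3+s_4 .$$
The three types of constraints take the values $\frac12\pm x+\eta h$ and $\frac12+2\eta-\eta h$. Taking $s_3=s_4=\frac12$ gives $\lambda^*\ge\frac12+\eta$, so the width is at most six.

Suppose $S_t$ is diagonal. Then $A(u)=\operatorname{diag}(u_+a^++u_-a^-+u_0a^0)$, where $u_+,u_-,u_0$ are the total weights of the three types. Hence $S_{t+1}$ is diagonal too. Comparing diagonal entries, we find that $e_3$ or $e_4$ can be leading only if
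$$(1-u_0)\tanh(|x|/\mu_t)=|u_+-u_-|\le4\eta(1-2u_0).$$
This forces $u_0\le\frac12$ and $\tanh(|x|/\mu_t)\le4\eta\le\frac12$. The second inequality gives $|x|\le5\eta\mu_t$ and $2\cosh(x/\mu_t)<e$. The first then gives
$$1\ge\frac{u_0}{u_++u_-}=\frac{Je^{-2\eta(1-h)/\mu_t}}{2\cosh(x/\mu_t)}\ge Je^{-1-2\eta/\mu_t}.$$
Since $\ln J-1\ge\frac12\ln D$, we obtain $\mu_t\le4\eta/\ln D$. Thus $e_3$ or $e_4$ can be chosen only when
$$|x|\le\omega:=20\eta^2/\ln D .$$

Let $\Psi=h-\frac43|x|$, and use primes for values after a step of size $\alpha$. A step towards $e_1$ or $e_2$ has $h'=(1-\alpha)h$ and $|x'|\ge(1-\alpha)|x|-\alpha/2$. A step towards $e_3$ or $e_4$ has $h'=(1-\alpha)h+\alpha$ and $|x'|\ge\alpha/4-(1-\alpha)|x|$, with $|x|\le\omega$. In both cases
$$\Psi'\le(1-\alpha)\Psi+\tfrac23\alpha+\tfrac83\omega .$$
Initially $\Psi=\frac12$. Hence $\Psi\le\frac23+\frac83\omega t\le\frac56$ throughout the stated range of $t$. Therefore
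$$f(S_t)\le\tfrac12-|x|+\eta h\le\tfrac12+\eta\Psi\le\tfrac12+\tfrac56\eta<(1-\delta)(\tfrac12+\eta).\qquad\blacksquare$$

For $D\le e^{1/\delta}$ and beyond, this matches the order of Theorem 7 of Ying and Li at constant width, including the factor $\ln D$.

## 4. Lower Bound for Deterministic Eigenvector Methods

The hard instance is an orthogonal sum of blocks whose coordinates are created one at a time. An exact eigenvector would ordinarily depend on coordinates that have not yet been created. Moreover, each answer asserts that no other block has a larger eigenvalue, and this must remain true later. We handle both difficulties with an extension step that never increases the eigenvalue of an earlier query.

Throughout this section, assume
$$\rho\ge2,\quad 0<\delta\le\tfrac1{2000},\quad D\ge\frac{\rho^4}{\delta^2},\quad L=\min\Big\{\ln D,\frac1{42\sqrt\delta}\Big\}.\tag{3}$$
Set
$$k=\lfloor2\rho/3\rfloor,\qquad m=\big\lfloor\tfrac1{12}(L/\delta)^{1/3}\big\rfloor,\qquad N=\lfloor D/k\rfloor,$$
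$$\eta^2=\frac1{12m},\qquad\kappa^2=1-2\eta^2,\qquad\beta^2=\frac L{8m},\qquad b=\beta\eta .$$
From (3), $\frac1{12}(L/\delta)^{1/3}\ge L\ge1$, so $m\ge1$ and $\beta\le\frac12$. Also $m^2\le1/(1728\delta)$, which gives $\sqrt D\ge32k^2m^2$. Consequently,
$$N\ge\frac D{2k}\ge16km^2e^{L/2}.\tag{4}$$

### 4.1 Extending a Block

Partition the $D$ indices into $k$ blocks, each of size at least $N$. Fix one block. For nonnegative weights $p$ on it, write
$$\langle a,a'\rangle_p=\sum_\tau p_\tau a_\tau a'_\tau,\qquad\Lambda(p,C)=\max_{\|x\|=1}\|Cx\|_p^2 .$$

The state of the block consists of a matrix $C=[\mathbf 1,c_1,\dots,c_t,r]$, a probability vector $q$, and a list $\mathcal L$ of weight vectors. All columns except $r$ are *fixed*, meaning that they never change. Initially $t=0$, $r=b\mathbf 1$, $q$ is uniform, and $\mathcal L$ is empty.

Call a vector $g$ *admissible* if it satisfies the following conditions:

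- $\|g\|_\infty\le\eta$ and $\|g\|_q^2\ge\eta^2/2$;
- $\langle g,c\rangle_p=0$ for every column $c$ of $C$ and every $p\in\mathcal L\cup\{q\}$;
- $\sum_\tau q_\tau^2g_\tau=0$.

The admissible set is compact. For admissible $g$, define
$$C^g=[\mathbf 1,c_1,\dots,c_t,\ \kappa(r-g),\ \kappa g].$$

**Lemma 2** *Let $g$ be admissible and $p\in\mathcal L$. Then $\Lambda(p,C^g)\le\Lambda(p,C)$. If $p\ne0$, there is $\theta\in[0,2\eta^2]$ such that every unit vector attaining $\Lambda(p,C^g)$ has its last two coordinates of the form $(s,-\theta s)$.*

**Proof** The case $p=0$ is trivial. By homogeneity, assume $\sum_\tau p_\tau=1$. Both eigenvalues are then at least one, because of the column $\mathbf 1$. Write $\Lambda=\Lambda(p,C)$ and $x=(x_0,s,s')$. Orthogonality gives
$$\begin{aligned}\|C^gx\|_p^2&=\|C(x_0,\kappa s)\|_p^2+\kappa^2(s'-s)^2\|g\|_p^2\\&\le\Lambda(\|x_0\|^2+\kappa^2s^2)+2\eta^2(s^2+s'^2)\le\Lambda\|x\|^2 .\end{aligned}$$

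For a maximizer, the last row of the eigenvector equation is $\Lambda(p,C^g)s'=a(s'-s)$, where $a=\kappa^2\|g\|_p^2\le\eta^2$. Hence we may take $\theta=a/(\Lambda(p,C^g)-a)\le2\eta^2$. ∎

A *step* with admissible $g$ and $\theta\in[0,2\eta^2]$ replaces $r$ by the two columns
$$c_{t+1}=\kappa\,\frac{r-(1+\theta)g}{\sqrt{1+\theta^2}},\qquad r'=\kappa\,\frac{\theta r+(1-\theta)g}{\sqrt{1+\theta^2}},\tag{5}$$
and replaces $q$ by
$$q'_\tau=q_\tau(1+\chi g_\tau),\qquad\chi=\frac{q^\top r}{(1+\theta)\|g\|_q^2}.\tag{6}$$
The columns (5) are a plane rotation of the last two columns of $C^g$. The new matrix therefore has the same values $\Lambda(p,\cdot)$ as $C^g$. If $\theta$ comes from Lemma 2 for some $p$, the rotated maximizer for that $p$ has **zero coordinate on $r'$**.

**Lemma 3** *Suppose $\mathcal L$ never has more than $km/2$ members. An admissible vector exists whenever fewer than $m$ steps have been made. After $t\le m$ steps:*

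*(i) $\|r\|_\infty\le\eta$, and every row of $[c_1,\dots,c_t,r]$ has squared norm at most $(5t+1)\eta^2\le\frac12$;*

*(ii) $b\mathbf 1=\sum_{i\le t}\xi_ic_i+\xi r$, where $\xi\ge1$ and all coefficients lie in $[0,e^{4\eta^2t}]$;*

*(iii) $q$ is a probability vector, $q^\top c_i=0$ for $i\le t$, and $\|q\|^2\le(1+4\beta^2)^t/N$.*

**Proof** The three statements hold initially. Assume them for some $t<m$.

Admissibility imposes at most $(km/2+1)(m+1)+1\le4km^2$ homogeneous linear equations. Take a vertex $g$ of the intersection of their solution space with the cube $\{\|g\|_\infty\le\eta\}$. All but at most $4km^2$ coordinates of $g$ equal $\pm\eta$. By (iii) and (4), the exceptional coordinates have $q$-mass at most $\sqrt{4km^2}\,\|q\|\le\frac12$. Thus $g$ is admissible.

Now consider any step. Formula (5) gives $\|r'\|_\infty\le\eta$. The two new entries of a row have squared norm $\kappa^2((r_\tau-g_\tau)^2+g_\tau^2)\le5\eta^2$. This proves (i).

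Statement (ii) follows by substituting
$$r=\frac{(1-\theta)c_{t+1}+(1+\theta)r'}{\kappa\sqrt{1+\theta^2}},\qquad\text{where}\quad1\le\frac{1+\theta}{\kappa\sqrt{1+\theta^2}}\le e^{4\eta^2}.$$

Before the step, (ii) and (iii) give $q^\top r=b/\xi\in(0,b]$. Hence $|\chi g_\tau|\le2\beta\le1$, and $q'\ge0$. By admissibility, $q'$ and $q$ have the same inner product with every old column, including $\mathbf 1$ and $r$. Also $q'^\top g=q^\top r/(1+\theta)$, so $q'^\top c_{t+1}=0$. Finally, $\sum_\tau q_\tau^2g_\tau=0$ gives $\|q'\|^2\le(1+4\beta^2)\|q\|^2$. ∎

### 4.2 The Adversary

**Theorem 4** *Assume (3), put $B=\rho(L/\delta)^{1/3}$, and let $d\ge2B$. Consider a deterministic method making at most $B/144$ eigenvector calls and at most $d/2$ projection calls. There is an instance of width at most $\rho$, together with valid exact answers to all its calls, on which its output is not $\delta$-optimal.*

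**Proof** The method makes at most $B/144\le km/2$ eigenvector calls, so Lemma 3 applies.

*The instance.* Each column will receive a unit direction in $\mathbb R^d$. The vector $z_\tau$ is the sum, over the columns of its block, of the entry in row $\tau$ times the column's direction. In block $j$, the column $\mathbf 1$ receives $e_j$. Every other column receives its direction when it becomes fixed. That direction is chosen orthogonal to all directions already assigned and to all vectors already submitted in projection calls.

Thus $z_\tau=e_j+y_\tau$ in block $j$, with $\|y_\tau\|^2\le\frac12$. We omit the common normalizing factor $\sqrt{2/3}$.

A block is *open* until it has made $m$ steps. At that moment its last column is also fixed, and the block becomes *closed*.

*The answers.* Projection calls are answered using the fixed columns. Later directions are orthogonal to the submitted vector, so these answers remain correct.

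On an eigenvector call $u$, append its restriction $u^j$ to the list of each block $j$. Define
$$\bar\Lambda_j=\begin{cases}\max_{g\text{ admissible}}\Lambda(u^j,C_j^g),&j\text{ open},\\ \Lambda(u^j,C_j),&j\text{ closed}.\end{cases}$$
Choose a block $j^*$ with the largest value. Necessarily $u^{j^*}\ne0$. If this block is open, make one step in it, using a maximizing $g$ and the $\theta$ of Lemma 2. No other block makes a step.

There is now a unit vector attaining $\bar\Lambda_{j^*}$ that involves only fixed columns. Return the corresponding $v\in\mathbb R^d$. The numbers $\langle z_\tau,v\rangle$ are already determined, and $v^\top A(u)v=\bar\Lambda_{j^*}$.

When the method outputs $S$, let $O$ be the set of open blocks. At most $km/2$ steps have been made, so $|O|\ge k/2$. For each $j\in O$, record its current probability vector $q^j$, and make one last step with $\theta=0$. Fix both new columns, choosing their directions orthogonal also to $Se_j$. All choices of directions are possible because $k(m+3)\le d/2$.

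*The answers are exact.* Fix an earlier call $u$. We claim that in the final instance $\Lambda(u^j,C_j)\le\bar\Lambda_j$ for every $j$. This is immediate if block $j$ was closed at that call. Otherwise, consider its first step at or after the call. Until that step its matrix and probability vector do not change, while its list only grows. The vector $g$ used in the step was therefore admissible at the call. So the claim holds just after this step, and Lemma 2 preserves it under all later steps.

The blocks occupy orthogonal subspaces. Hence $\lambda_{\max}(A(u))\le\bar\Lambda_{j^*}=v^\top A(u)v$, and $v$ is a leading eigenvector.

*The optimum.* Let $\lambda_j$ be the optimal value of block $j$ alone. By Lemma 3(ii) and $e^{8\eta^2m}<2$, the space of this block contains a vector $w\perp e_j$ with
$$\langle y_\tau,w\rangle=b\ \text{ for all its rows},\qquad\|w\|^2\le2(m+1)\le4m .$$
Using the rank-one matrix in the direction $e_j+bw/\|w\|^2$, we obtain
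$$\lambda_j\ge1+\frac{b^2}{\|w\|^2}\ge1+\Gamma,\qquad\Gamma:=\frac L{384m^3}\le1 .$$
Put $H=\sum_j1/\lambda_j$. Mixing the block optima with weights $1/(H\lambda_j)$ gives $\lambda^*\ge1/H\ge1/k$. After normalization, the width is at most $3k/2\le\rho$.

*The output.* Let $s_j$ be the trace of $S$ on the space of block $j$. Then $\sum_js_j\le1$ and $f(S)\le\lambda_js_j$.

For $j\in O$, Lemma 3(iii) shows that $\sum_\tau q^j_\tau y_\tau$ lies in the span of the last two directions. It is therefore orthogonal to $Se_j$, and
$$f(S)\le\sum_\tau q^j_\tau z_\tau^\top Sz_\tau\le e_j^\top Se_j+\tfrac12(s_j-e_j^\top Se_j)\le s_j .$$
It follows that $f(S)\le1/H'$, where $H'=H+\sum_{j\in O}(1-1/\lambda_j)\le k$. Consequently,
$$\frac{f(S)}{\lambda^*}\le\frac H{H'}\le1-\frac{\Gamma}{2(1+\Gamma)}\le1-\frac L{1536m^3}<1-\delta,$$
since $m^3\le L/(1728\delta)$. ∎

## 5. A Nearly Optimal Subspace Algorithm

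We first solve a decision problem. Suppose the data have been rescaled so that $\|z_\tau\|^2\le R$, where $R\ge1$, and let $0<\eta\le\frac12$. We seek
$$S\in\mathcal P\text{ with }f(S)>1-\eta,\qquad\text{or}\qquad u\in\triangle\text{ with }A(u)\preceq(1+\eta)I.\tag{7}$$

The algorithm maintains a subspace $V$ spanned by earlier eigenvectors. The projections of all $z_\tau$ onto $V$ are known. So is the optimal value $\lambda_V$ of (1) restricted to $V$, with the convention $\lambda_{\{0\}}=0$.

Put $\mu=4R$. For $M\succ0$ on $V$, extended by zero on $V^\perp$, define
$$\phi_V(M)=-\mu\ln\Big(\frac1D\sum_\tau e^{-z_\tau^\top Mz_\tau/\mu}\Big)+\ln\det M_V-\operatorname{Tr}M+\dim V .$$
This is the smoothed DML-eig objective with a LogDet regularizer. Let $\Phi(V)=\sup_M\phi_V(M)$, so that $\Phi(\{0\})=0$.

> **Parameters:** $\sigma=\eta^{2/3}$, $\ \alpha_n=2/(n+1)$, $\ \gamma_n=128\sigma/(n+1)$.
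>
> **Initialization:** $V=\{0\}$, $n=1$, and any $\bar u_0\in\triangle$.
>
> 1. If $\lambda_V>1-\eta$, return an optimal $S$ supported on $V$.
> 2. Let $M$ maximize $\phi_V$, and set $u_\tau\propto e^{-z_\tau^\top Mz_\tau/\mu}$.
> 3. Call the oracle at $u$. If the eigenvalue exceeds $1+\sigma$, add the eigenvector to $V$ and go to 1.
> 4. Call the oracle at $\tilde u=(1-\alpha_n)\bar u_{n-1}+\alpha_nu$. If the eigenvalue exceeds $1+\gamma_n$, add the eigenvector to $V$ and go to 1.
> 5. Set $\bar u_n=\tilde u$. If $\gamma_n\le\eta$, return $\bar u_n$. Otherwise increase $n$ and go to 1.

Table 1: Subspace algorithm for the decision problem (7).

Either output solves (7). We call a return to line 1 from line 3 or 4 a *rejection*, and bound the two kinds separately. Both bounds use
$$-\ln\det(I-H)\le(1+\ln(1/s))\operatorname{Tr}H\qquad\text{if }0\preceq H\preceq(1-s)I,\ 0<s<1.\tag{8}$$
This follows from the convexity of $-\ln(1-x)$ on $[0,1-s]$ and the inequality $s\ln(1/s)\le1-s$.

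**Lemma 5** *The maximizer in line 2 exists and satisfies $A(u)_V=I-M_V^{-1}$. There are $O(R\sigma^{-1/2}\ln(D/\eta))$ rejections in line 3.*

**Proof** At line 2 we have $\lambda_V\le1-\eta$, so some $u^*\in\triangle$ satisfies $H:=A(u^*)_V\preceq(1-\eta)I$. The first term of $\phi_V$ is at most $\mu\ln D+\operatorname{Tr}(HM_V)$. Thus $\phi_V$ tends to $-\infty$ at infinity and at the boundary of the cone, and its maximum is attained. Stationarity gives the stated identity. Maximizing the same upper bound and applying (8), we obtain
$$\Phi(V)\le\mu\ln D-\ln\det(I-H)\le4R\ln D+R(1+\ln(1/\eta)).\tag{9}$$

Let $w\perp V$ be a unit vector and $V'=V+\mathbb Rw$. Take $y\in V$ with $\|y\|\le1$, and $\alpha\in[0,\frac12]$. Define
$$M'=M+ww^\top+\alpha(yw^\top+wy^\top),\qquad\zeta=y^\top M_V^{-1}y\in[0,1].$$
The determinant of $M'$ on $V'$ is $(1-\alpha^2\zeta)\det M_V$, and $M'$ is positive definite there. Its trace is $\operatorname{Tr}M+1$.

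Write $\mathbb E$ for the average over $\tau\sim u$, and put $a=\langle z_\tau,y\rangle$, $c=\langle z_\tau,w\rangle$ and $X=c(c+2\alpha a)/\mu$. Since $(c+2\alpha a)^2\le2R$, we have $|X|<1$ and $X^2\le c^2/(2\mu)$. The inequality $e^{-X}\le1-X+X^2$ now gives
$$\begin{aligned}\Phi(V')-\Phi(V)&\ge-\mu\ln\mathbb Ee^{-X}+\ln(1-\alpha^2\zeta)\\&\ge\tfrac12\mathbb Ec^2+2\alpha\,\mathbb E[ac]+\ln(1-\alpha^2\zeta).\end{aligned}\tag{10}$$
Taking $\alpha=0$ shows that $\Phi$ never decreases.

At a rejection in line 3, write the eigenvector as $y+\beta w$, with $y\in V$ and $w\perp V$ a unit vector. We may take $\beta>0$, because $A(u)_V\preceq I$. If $\mathbb Ec^2\ge\frac12$, then (10) with $\alpha=0$ gives a gain of at least $\frac14$.

Otherwise, use $\mathbb Ea^2=1-\beta^2-\zeta$ and $\mathbb E(a+\beta c)^2>1+\sigma$ to obtain
$$2\beta\,\mathbb E[ac]\ge\sigma+\zeta+\tfrac12\beta^2\ge2\beta\sqrt{(\sigma+\zeta)/2}.$$
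With $\alpha=\frac12$, the gain in (10) is at least $\sqrt{(\sigma+\zeta)/2}-\zeta/3\ge\sqrt\sigma/4$.

Every rejection in line 3 therefore gains at least $\sqrt\sigma/4$. Unless the algorithm then stops, (9) still holds. This proves the count. ∎

**Lemma 6** *For each value of $n$, there are $O(R\ln(1/\eta))$ rejections in line 4.*

**Proof** There are none for $n=1$, since then $\tilde u=u$ and $\gamma_1\ge\sigma$. Let $n\ge2$. Write $A=A(u)$ and $\bar A=A(\bar u_{n-1})$. At line 4 we know that
$$A_V\preceq I,\qquad A\preceq(1+\sigma)I,\qquad\bar A\preceq(1+\gamma_{n-1})I .$$

Write the returned eigenvector as $v=y+y'$, with $y\in V$ and $y'\perp V$, and let $\beta=\|y'\|$. The matrix $G=(1+\sigma)I-A$ satisfies $0\preceq G\preceq2I$ and $y^\top Gy\ge\sigma\|y\|^2$. By the triangle inequality for $\|G^{1/2}\cdot\|$,
$$v^\top Gv\ge\big(\sqrt\sigma\|y\|-\sqrt2\beta\big)_+^2\ge\sigma(1-\beta^2)-2\sqrt{2\sigma}\,\beta .$$
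Hence $v^\top(A-I)v\le4\sqrt\sigma\,\beta$.

Put $g=v^\top((1+\gamma_{n-1})I-\bar A)v\ge0$. Multiplying the rejection inequality by $n+1$ and rearranging gives
$$(n-1)g+\frac{128\sigma}n<2v^\top(A-I)v\le8\sqrt\sigma\,\beta\le\frac{64\sigma}n+\frac n4\beta^2 .$$
With $s=64\sigma/n^2$, it follows that $g+s<\beta^2/2$. In particular, $\beta>0$.

The matrix $Q=I-\bar A/(1+\gamma_{n-1}+s)$ is fixed while $n$ is fixed. It satisfies $0\prec Q\preceq I$ and $v^\top Qv<\beta^2/2$. For a unit vector $w\perp V$, the Schur complement formula gives
$$\frac{\det Q_{V+\mathbb Rw}}{\det Q_V}=\min_{x\in V}(w+x)^\top Q(w+x)\le1 .$$
Taking $w=y'/\beta$ and $x=y/\beta$ shows that each rejection in line 4 at least halves $\det Q_V$. Other enlargements of $V$ cannot increase it, and always $\det Q\le\det Q_V\le1$.

By (8), the number of these rejections is at most
$$\frac R{\ln2}\Big(1+\ln\frac{1+\gamma_{n-1}+s}s\Big).$$
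Since $n\le128\eta^{-1/3}$, the fraction inside the logarithm is at most $513\eta^{-4/3}$. ∎

**Theorem 7** *Let $\|z_\tau\|\le1$, $\lambda^*\ge1/\rho$ and $0<\delta\le\frac12$. A deterministic method finds $S\in\mathcal P$ and $u\in\triangle$ such that*
$$f(S)\ge(1-\delta)\lambda_{\max}(A(u))\ge(1-\delta)\lambda^*,$$
*using $O(\rho\,\delta^{-1/3}\ln(D/\delta))$ eigenvector calls. It makes no projection calls and need not know $\rho$.*

**Proof** Line 5 is reached at most $128\eta^{-1/3}$ times, and each pass through Table 1 makes at most two calls. By Lemmas 5 and 6, problem (7) costs $O(R\eta^{-1/3}\ln(D/\eta))$ calls. Applying it to $z_\tau/\sqrt\ell$, with $R=1/\ell$, gives a test at any level $\ell\le1$. The test returns either $S$ with $f(S)>(1-\eta)\ell$ or $u$ with $\lambda_{\max}(A(u))\le(1+\eta)\ell$.

First test $\ell=\frac12,\frac14,\dots$ with $\eta=\frac12$, until a matrix is returned. The final level is at least $\lambda^*/3$, so this costs $O(\rho\ln D)$ calls. With $a=\ell/2$ and $b=\min\{1,3\ell\}$, we now have witnesses for
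$$a\le f(S)\le\lambda^*\le\lambda_{\max}(A(u))\le b\le6a .$$
When $b=1$, any $u$ serves.

While $b-a>\delta b$, test $\ell=(a+b)/2$ with $\eta=(b-a)/(4\ell)$. Either outcome shrinks the certified interval by the factor $\frac34$. Throughout, $\lambda^*/2\le\ell\le6\lambda^*$ and $\delta/4\le\eta\le\frac12$. The costs are bounded by a geometric series with sum $O(\rho\,\delta^{-1/3}\ln(D/\delta))$. ∎

These bounds also translate to the additive accuracy $\varepsilon$ used by Ying and Li. Consider instances with $\lambda^*\ge\lambda$, where $\lambda\le\frac12$ and $\varepsilon\le\lambda/2000$. Stopping the search when $b-a\le\varepsilon$ costs $O(\lambda^{-2/3}\varepsilon^{-1/3}\ln(D/\varepsilon))$ calls. Theorem 4, with $\rho=1/\lambda$ and $\delta=\varepsilon/\lambda$, shows that deterministic methods need $\Omega(\lambda^{-2/3}\varepsilon^{-1/3})$ calls when $D$ and $d$ are large enough.

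## 6. Related Work and Discussion

The closest results concern matrix-vector queries in matrix games. Kornowski and Shamir (2026) prove a deterministic lower bound of order $\gamma^{-2/3}$, up to logarithms, for linear separation with margin $\gamma$. Karmarkar et al. (2026) give a matching algorithm, and Wu and Fang (2026) study randomized lower bounds for such games.

Separation embeds in DML-eig through $z_\tau=(1,y_\tau)$, with $\delta$ of order $\gamma^2$. This explains the exponent $1/3$, and the telescoping columns of Section 4 are adapted from Kornowski and Shamir. Their theorem does not cover exact eigenvectors, which a bounded number of products cannot in general compute, and it supplies no factor $\rho$. The contraction in Lemma 2, the rotation (5) and the rule for choosing a block address these two points. The vertex argument in Lemma 3 is standard in discrepancy theory (Beck and Fiala, 1981).

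Optimization over the span of earlier eigenvectors appears in the spectral bundle method (Helmberg and Rendl, 2000) and in the subspace method of Kangal et al. (2018). The entropy potential in Lemma 5 follows the style of totally corrective boosting (Warmuth et al., 2006), and LogDet regularization is familiar in metric learning (Davis et al., 2007). Karmarkar et al. (2026) use the principle that an unsuccessful query must reveal part of the matrix. Their results concern balls and simplices rather than the spectrahedron. We know of no published bound on eigenvector calls for DML-eig that is sublinear in $1/\delta$ and at most polylogarithmic in $d$ and $D$.

Cubic rates were recently obtained over the $\ell_1$ ball for convex quadratics (Ouyang, 2026) and, up to logarithms, for Euclidean-smooth functions (Loginov et al., 2026). Bullins et al. (2026) treat nonsmooth functions in that geometry, where the error cannot in general decay faster than the inverse of the number of calls. The dual objective in (1) is nonsmooth, yet Theorem 7 gives a cubic rate, up to logarithms, at fixed width. The proof uses the trace bound in (8), which limits how many eigenvalues can lie near the top.

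Zigzagging of the Frank-Wolfe algorithm goes back to Canon and Cullum (1968). The lower bounds of Lan (2013) and Klein and Young (2015) use general feasible sets of growing dimension. Theorem 1 concerns the specific iteration (2), but it uses an actual DML-eig instance in dimension four and holds for every tuning.

## 7. Conclusion

The $\delta^{-2}\ln D$ iteration count of the original DML-eig algorithm cannot be improved in the worst case by changing its step sizes or smoothing. Among deterministic eigenvector methods, the count can be reduced to $\rho\,\delta^{-1/3}$, up to a logarithm, and no further in the range of Theorem 4.

When $\rho^4/\delta^2\le D\le e^{1/(42\sqrt\delta)}$, our two bounds differ by a factor of order $(\ln D)^{2/3}$. Closing this gap and proving the lower bound for randomized methods remain open. The subspace algorithm solves convex problems on $V$ between calls, so its practical cost needs separate study. Its analysis also does not cover LMNN-eig, whose constraint matrices are indefinite.

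## References

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM Journal on Control*, 6:509–516, 1968.

J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-theoretic metric learning. In *ICML*, 2007.

C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM Journal on Optimization*, 10:673–696, 2000.

F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels. A subspace method for large-scale eigenvalue optimization. *SIAM Journal on Matrix Analysis and Applications*, 39, 2018.

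I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

P. Klein and N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44:1154–1172, 2015.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version, 2026.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20:257–301, 1995.

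M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *ICML*, 2006.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

Y. Ying and P. Li. Distance metric learning with eigenvalue optimization. *Journal of Machine Learning Research*, 13:1–26, 2012.
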